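# Tight Asymptotic Regret Scaling for Stable Spectrum Access over Markovian Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how cheaply $M$ users can learn to share $K\ge M$ channels when their total rate is compared with that of the stable matching. The user–channel rates are independent, unknown, restless, ergodic finite-state Markov chains with values in $[0,1]$. Expected rates that share a user or a channel differ by at least $\Delta$. For $M\ge6$ and $\Delta\le1/(100K)$, among policies whose regret is always subpolynomial, we show that the best worst-case coefficient of $\log t$ in the regret, as $t\to\infty$, is
$$\Theta\big((M^{3/2}+M\log K)/\Delta\big).$$
Requiring at most $t^{1-\alpha+o(1)}$ unstable slots in expectation, where $0\le\alpha\le1$, adds $\Theta(\alpha M/\Delta^2)$. The lower bound holds even for centralized policies on i.i.d. channels. The upper bound is attained by a distributed algorithm that uses known user indices and error-free carrier sensing, and knows nothing about the chains. We also prove that the optimal coefficient of a given i.i.d. Bernoulli network is NP-hard to approximate within any polynomial factor.

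## I. Introduction

In multi-user spectrum access, each of $M$ users repeatedly picks one of $K$ orthogonal channels, and users that transmit on the same channel collide. A channel's rate differs from user to user and keeps evolving while nobody observes it. A natural target is the stable matching of users to channels, which carrier sensing can find when the expected rates are known [2].

Gafni and Cohen [1] posed the corresponding learning problem for restless Markovian channels. They measured regret by the total rate lost relative to the stable matching, and showed that their Distributed Stable Strategy Learning (DSSL) algorithm has logarithmic regret. A central concern of their work is how the coefficient of $\log t$ scales with $M$, $K$ and the minimal rate gap $\Delta$. Their general bound contains a term that can be of order $LMK/\Delta^2$, where $L$ grows with the inverse eigenvalue gap of the chains. For users with equal rates they report $O(1/\Delta^2+MK)$. We determine how far the general scaling can be improved.

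### A. Main Results

We consider independent links with rates in $[0,1]$, and policies whose regret is subpolynomial on every network. All bounds concern the limit $t\to\infty$.

*a) A lower bound.* For $M\ge6$ and $\Delta\le1/(100K)$, we construct networks that force the coefficient $\Omega((M^{3/2}+M\log K)/\Delta)$. Since $\Delta\le1/(K-1)$ always, this covers the feasible gaps up to a constant factor. In the construction behind the term $M^{3/2}$, reversing two near-ties starts two chains of displacements. The chains join into a better allocation if one particular link, out of $\Theta(M^2)$, has been underestimated. The learner must either resolve many near-ties or measure many of these links.

*b) A matching algorithm.* A distributed algorithm with known user indices and error-free carrier sensing attains this order. Its coefficient does not depend on mixing times or state spaces. In the same range of parameters, limiting the expected number of unstable slots to $t^{1-\alpha+o(1)}$ adds exactly the order $\alpha M/\Delta^2$. The inverse-square dependence on the gap is therefore the cost of fast convergence.

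*c) A computational limit.* DSSL adapts its exploration to the network at hand. We show that the best coefficient attainable by any such adaptation is NP-hard to approximate within any polynomial factor, even for Bernoulli channels whose expected rates are given.

### B. Related Work

The closest works are [1] and its extension to interference graphs by Didi and Cohen [3]. Both give upper bounds based on inverse-square row and column exploration coefficients.

Logarithmic lower bounds go back to Lai and Robbins [4] and Graves and Lai [5]. Combes et al. [6] applied this theory to maximum-weight matchings. Their bounds involve the gap between the two best *total* rates, which can be arbitrarily small for fixed $\Delta$, and their alternative instances need not change the stable matching.

Inverse-square lower bounds are known for an individual player's regret in matching markets [7], and for Thompson sampling with a greedy oracle [9]. Basu [8] bounds the number of unstable rounds from below. Our $\alpha M/\Delta^2$ term uses the same mechanism as these works, and our $M\log K/\Delta$ term is a Lai–Robbins bound. The new elements are the $M^{3/2}$ construction, the exploration design that matches all three terms, and the hardness result.

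The optimal coefficient is tractable in neighboring Gaussian models. For maximum-weight matchings it can be approximated within a constant factor in pseudo-polynomial time [10]. For serial dictatorships with distinct top choices it is the value of a small linear program [11]. Our reduction exploits the hardness of tie-breaking in greedy matchings, which was established in other forms by Deligkas, Mertzios and Spirakis [12].

The algorithm borrows several standard devices. These are the estimate, verify and fall back structure of [5], [13], the Kiefer–Wolfowitz design argument [14], spaced sampling of mixing processes (see [15]), conversion of rewards into coin tosses [16], and signalling over the shared medium [17].

## II. System Model and Problem Formulation

Let $K\ge\max\{M,2\}$. A *link* is a user–channel pair $e=(i,k)$. Its rate $r_e(t)\in[0,1]$ is an irreducible, aperiodic, finite-state Markov chain with an arbitrary initial law and stationary mean $\mu_e$. The chains are mutually independent and evolve regardless of the users' actions. The expected rate matrix is $U=(\mu_e)$. In a *Bernoulli network*, the rates of each link are i.i.d. in time with values in $\{0,1\}$.

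In each slot, each user selects a channel and decides whether to transmit, on the basis of the past. It then observes its own rate on that channel, even after a collision. A user is *served*, and earns this rate, if it is the only transmitter on its channel. We write $B_t$ for the set of served links.

In a *distributed* policy, each user knows $M$, $K$, its own index and the slot number, and a silent user senses without error whether another user transmits on its selected channel. A *centralized* policy sees all past observations.

### A. Notations

A *matching* assigns distinct channels to all $M$ users and is identified with its set of links. For a matrix $V=(\nu_e)$ and a set of links $B$, let $V(B)=\sum_{e\in B}\nu_e$.

Two links are *adjacent* if they share a user or a channel. The *gap* $\Delta(V)$ is the minimum of $|\nu_e-\nu_f|$ over distinct adjacent links. Every network is assumed to have a positive gap. Logarithms are natural unless a base is shown.

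### B. A Stable Channel Allocation

A link is *dominated* by an adjacent link with a larger entry. A matching is *stable* if each link outside it is dominated by a link in it. This restates the definition in [1], [2].

If $\Delta(V)>0$, the stable matching $S(V)$ is unique. It is obtained by repeatedly selecting a largest remaining entry and deleting its row and column. We define
$$g_V(A)=V(S(V))-V(A),\qquad \sigma(V)=\max_A V(A)-V(S(V)),$$
where $A$ ranges over matchings.

### C. The Objective

The regret of [1] and the expected number of unstable slots are
$$R(t)=t\,U(S(U))-\mathbb E\sum_{\tau\le t}\sum_{e\in B_\tau}r_e(\tau),\qquad u(t)=\sum_{\tau\le t}\Pr\big(B_\tau\ne S(U)\big).$$
The regret is signed, and it can be negative.

**Definition 1.** A policy is *consistent* on a network if $\max\{R(t),0\}=o(t^a)$ for every $a>0$. For $\alpha\in[0,1]$, it is *$\alpha$-convergent* if it is consistent and $u(t)\le t^{1-\alpha+o(1)}$.

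Thus $0$-convergence is just consistency. The function that governs our bounds is
$$\Phi_\alpha(\Delta)=\frac{M^{3/2}+M\log K}{\Delta}+\frac{\alpha M}{\Delta^2}.$$

## III. The Distributed Certified Stable Learning (DCSL) Algorithm

There are two ways to dismiss a rival to the estimated stable matching. One can check that the rival is unstable, or that its total rate is lower. Per unit of $\log t$, all stability checks together take $O(M/\Delta^2)$ samples. Using them for rivals that lose at most $\gamma$ per slot costs $O(\gamma M/\Delta^2)$. Apart from a term for spare channels, the remaining rivals can be dismissed by their total rates at cost $O(M^2/\gamma)$. DCSL balances the two costs at $\gamma=\sqrt M\Delta$.

### A. Parameter setting

A *schedule* $w$ gives a weight $w_A\ge0$ to each matching. Its exploration coefficients are $D_e=\sum_{A\ni e}w_A$. Given an estimate $V=(\nu_e)$, put
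$$Q(\Lambda)=\sum_e D_e(\lambda_e-\nu_e)^2\quad\text{for }\Lambda=(\lambda_e).$$

**Definition 2.** A schedule is an *$\alpha$-certificate* for $V$ if the following holds for every $\Lambda$ with positive gap and $S(\Lambda)\ne S(V)$. We have $Q(\Lambda)\ge\alpha$, and if $\Lambda(S(\Lambda))>\Lambda(S(V))$ then $Q(\Lambda)\ge1$.

Let $V\in[0,1]^{M\times K}$ satisfy $\Delta=\Delta(V)>0$ and $\sigma(V)\le\Delta$. Write $S=S(V)$ and $g=g_V$, and set
$$\gamma=\sqrt M\Delta,\qquad h(A)=g(A)+2\gamma\ \ge\gamma .$$
For each $e\notin S$, fix a link $f(e)\in S$ that dominates $e$, and put $\delta_e=\nu_{f(e)}-\nu_e$. Let $A_e$ be a maximum-weight matching among those containing $e$, and put $c_e=g(A_e)$. Call a link *remote* if its channel is unused by $S$ and its entry is the $j$th largest in its row for some $j\ge2M+2$.

The schedule $w(V)$ is the sum of four parts:

- **(a)** Weight $2/\Delta^2$ on $S$.
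- **(b)** For each $e\notin S$, weight $2/\delta_e^2$ on $A_e$ if $c_e\le\gamma$, and weight $2\alpha/\delta_e^2$ otherwise.
- **(c)** For each remote $e$, weight $16/c_e^2$ on $A_e$.
- **(d)** A schedule $w'$, with coefficients $D'_e$, that maximizes
$$\sum_{e\text{ not remote}}\log D'_e-\frac\gamma{12}\sum_A w'_A\,h(A).\tag{1}$$

The objective (1) depends on $w'$ only through $D'$, so part (d) is a concave program in $MK$ variables. All users break ties by the same rule.

### B. The structure of a probe

Epoch $j=1,2,\dots$ has $2^\ell$ slots, where $\ell=\ell_j=2^j$. Put $\eta=\ell^{-1/8}$. The users share a *resting matching*, which is initially the identity.

To *probe* a matching $A$, the users play the resting matching for $\ell^2$ slots and then play $A$ once. Each user tosses a coin whose probability of heads is the rate it observed in that last slot. A *sweep* probes the $K$ cyclic matchings $i\mapsto i+s\pmod K$, and so produces one coin per link.

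Every batch of probes ends with an *exchange*. The users take turns sending their head counts in binary, by transmitting or staying silent on channel 1 while the others listen. All users then know the matrix of head frequencies in that batch.

### C. The structure of an epoch

The following phases run until the epoch ends.

1. **Exploration.** Perform $\lceil\sqrt\ell\rceil$ sweeps to obtain an estimate $V$. If $\Delta(V)>0$, make $S(V)$ the resting matching.
2. **Verification.** This phase runs only if $\Delta(V)\ge2M\eta$, $\sigma(V)\le2M\eta$, and $w=w(V)$ has $\sum_eD_e\le1/\eta$. Perform $\lceil\sqrt\ell\rceil$ sweeps and $\lceil\ell w_A\rceil$ probes of each $A$, obtaining a fresh estimate $V'$. If $\|V'-V\|_\infty\le2\eta$, select $S(V)$ and go to phase 4.
3. **Fallback.** Play a maximum-weight matching of $V$ for $\ell^3$ slots. Then perform $\ell^2$ sweeps to obtain $V''$. Select $S(V'')$, or the identity if $\Delta(V'')=0$.
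4. **Exploitation.** Play the selected matching.

## IV. Regret Analysis

**Theorem 1.** *Let $6\le M\le K$, $0<\Delta\le1/(100K)$ and $\alpha\in[0,1]$. There is a Bernoulli network with gap at least $\Delta$ on which*
$$\liminf_{t\to\infty}\frac{R(t)}{\log t}\ge10^{-6}\,\Phi_\alpha(\Delta)$$
*for every centralized policy that is $\alpha$-convergent on all Bernoulli networks with gap at least $\Delta$.*

**Theorem 2.** *Let $\alpha\in[0,1]$. On every network of Section II, DCSL is $\alpha$-convergent, satisfies $u(t)=o(t)$, and has*
$$\limsup_{t\to\infty}\frac{R(t)}{\log t}\le600\,\Phi_\alpha(\Delta(U)).$$

For a matrix $U$, let $C^*(U)$ be the infimum of $\limsup_t R(t)/\log t$ on the Bernoulli network $U$, taken over the policies that are consistent on all Bernoulli networks.

**Theorem 3.** *Fix an integer $m\ge1$. Given a rational $M\times M$ matrix $U$ with distinct entries and $\sigma(U)=0$, it is NP-hard to distinguish*
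$$C^*(U)\le10^4M^4\qquad\text{from}\qquad C^*(U)\ge10^4M^{4+m}.$$
*This holds even when the entries have a common denominator bounded by a polynomial in $M$.*

All three theorems are proved in the Appendix.

To compare with [1], take $K=2M$ and $\Delta=1/(200M)$. The coefficients of $\log t$ have the following orders.

| Bound | Order |
|---|---|
| The term $LMK/\Delta^2$ in the general DSSL bound | $LM^4$ |
| Worst-case optimum for $\alpha=1$ | $M^3$ |
| Worst-case optimum for $\alpha=0$ | $M^{5/2}$ |
| The expression $1/\Delta^2+MK$, reported for equal rates | $M^2$ |

In particular, no policy extends the equal-rate scaling to heterogeneous users. The equal-rate case itself has zero column gaps and lies outside our model.

**Remark 1.** The displayed formula for $\Delta_{\min}$ in [1] compares entries within rows only, whereas [3] also includes column gaps. Appendix A shows that row gaps alone cannot bound the coefficient.

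**Remark 2.** Theorem 2 is asymptotic. Its $o(\log t)$ remainder depends on the network, including its mixing times, and may dominate at practical horizons. The theorem also uses the sign of the regret: when $\sigma(U)>0$, a short visit to a better matching pays for the fallback. Theorem 3 concerns computing the coefficient, and does not restrict policies with unlimited computation.

## V. Conclusion

For $M\ge6$ and $\Delta\le1/(100K)$, we determined the optimal worst-case coefficient of $\log t$ for stable spectrum access over independent restless channels, up to an absolute constant and for every convergence exponent $\alpha$. An explicit exploration design attains this order, whereas approximating the optimum of an individual network is NP-hard. A finite-time bound with the same leading term and a moderate remainder remains open.

## VI. Appendix

Throughout, the *loss* of slot $\tau$ is $U(S(U))-U(B_\tau)$.

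### A. Proof of Theorem 1

In a Bernoulli network, $R(t)$ is the expected total loss. Let $N_e(t)$ be the expected number of slots up to $t$ in which link $e$ is selected under $U$, whether or not it is served.

**Lemma 1.** *Let $U$ and $\Lambda$ be Bernoulli networks with entries in $[0.05,0.95]$ and $S(\Lambda)\neq S(U)$. Suppose that $S(U)$ is the unique maximum-weight matching of $U$. A policy that is $\alpha$-convergent on both networks satisfies*
$$25\sum_eN_e(t)(\lambda_e-\mu_e)^2\ge(\alpha-o(1))\log t.$$
*If $S(\Lambda)$ is the unique maximum-weight matching of $\Lambda$, then $\alpha$ can be replaced by $1$ on the right.*

*Proof.* Under $U$, every unstable slot loses at least a fixed positive amount, so consistency gives $u(t)\le t^{o(1)}$. Let $\mathcal E$ be the event that $B_\tau=S(U)$ in more than half of the first $t$ slots. Markov's inequality gives $\Pr_U(\mathcal E)\to1$ and $\Pr_\Lambda(\mathcal E)\le t^{-\alpha+o(1)}$. Under the additional hypothesis, $u(t)\le t^{o(1)}$ holds for $\Lambda$ as well, so $\Pr_\Lambda(\mathcal E)\le t^{-1+o(1)}$.

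The chain rule and data processing for relative entropy (see [18]) give
$$\sum_eN_e(t)\,\mathrm{kl}(\mu_e,\lambda_e)\ge \Pr\nolimits_U(\mathcal E)\log\frac1{\Pr_\Lambda(\mathcal E)}-\log2,$$
where $\mathrm{kl}$ is the Bernoulli divergence. Finally, $\mathrm{kl}(\mu,\lambda)\le(\mu-\lambda)^2/(\lambda(1-\lambda))\le25(\mu-\lambda)^2$. ∎

The additional hypothesis prevents a policy from offsetting its errors under $\Lambda$ by playing a matching better than $S(\Lambda)$.

In the three constructions below, $S=S(U)$ is the identity matching. Unspecified diagonal entries equal $0.9$. Every other unspecified link is a *background* link, with $\mu_{ik}=0.1+(i+k)\Delta\le0.12$.

We bound losses by assignment duality. Given user prices $p_i$, put $q_k=\mu_{kk}-p_k$ for $k\le M$ and $q_k=0$ for $k>M$. Define the slack $s_{ik}=p_i+q_k-\mu_{ik}$. For any set $B$ of served links,
$$U(S)-U(B)=\sum_{e\in B}s_e+\sum_{i\text{ not in }B}p_i+\sum_{k\text{ not in }B}q_k.\tag{2}$$
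If all prices and slacks are nonnegative, it follows that
$$R(t)\ge\sum_{i,k}\min\{s_{ik},p_i\}\,N_{ik}(t).\tag{3}$$

**The term $M^{3/2}/\Delta$.** Let $n=\lfloor M/6\rfloor$ and $\kappa=\lceil\sqrt n\rceil\Delta$, so that $\kappa\le n\Delta\le1/600$. For $x=1,\dots,2n$, take disjoint triples of indices $a_x,b_x,d_x\le M$. Each index names both a user and a channel. Triples with $x\le n$ are on the left, and the others are on the right. The entries are as follows.

| Link (user, channel) | Expected rate | Slack |
|---|---|---|
| $(a_x,a_x)$ | $0.9$ | $0$ |
| $(b_x,b_x)$ | $0.7+4x\Delta$ | $0$ |
| $(d_x,d_x)$ | $0.7$ | $0$ |
| *trigger* $(b_x,a_x)$ | $0.9-\Delta$ | $\kappa$ |
| *relay* $(a_x,d_x)$ | $0.8$ | $0$ |
| *bridge* $(d_x,b_y)$, for $x,y$ on opposite sides | $0.6+(2x+2y+1)\Delta-2\kappa$ | $\kappa$ |

The slacks are those of the prices
$$p_{a_x}=0.4+2x\Delta,\qquad p_{b_x}=0.4+(2x-1)\Delta+\kappa,\qquad p_{d_x}=0.3+2x\Delta,$$
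with $p_i=0.3$ for the remaining users. All $q_k$ are nonnegative, and background links have slack at least $0.18$.

Bridges lie in $[0.59,0.62]$, and adjacent bridges differ by a nonzero even multiple of $\Delta$. Together with the table, this shows that the gap is at least $\Delta$. The identity is stable: each trigger is dominated by the diagonal link in its column, and every other off-diagonal link by the diagonal link in its row.

*Every $B\ne S$ loses at least $4\kappa$.* If $B$ leaves a user unserved or contains a background link, then by (2) it loses at least $0.18>4\kappa$. Otherwise $B$ is a permutation of $\{1,\dots,M\}$. Each of its nontrivial cycles has the form $b_x\to a_x\to d_x\to b_y\to\cdots$ and changes sides at every bridge. Such a cycle contains at least two triggers and two bridges.

Hence $S$ is the unique maximum-weight matching. The loss equals $4\kappa$ exactly for the matchings $A_{xy}$, with $x\le n<y$, whose only nontrivial cycle passes through the triples $x$ and $y$.

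*The alternatives.* Fix $x\le n<y$. Obtain $\Lambda$ from $U$ by raising the triggers of $x$ and $y$ by $2\Delta$, and the bridge $(d_x,b_y)$ by $4\kappa+\Delta$. The last increment is an odd multiple of $\Delta$ and is less than $0.01$. Thus the gap remains at least $\Delta$.

The matching $A_{xy}$ is stable under $\Lambda$, by the following checks.

- For $z\in\{x,y\}$, the raised trigger dominates $(a_z,a_z)$ and $(b_z,b_z)$, and the relay dominates $(d_z,d_z)$.
- For $z\notin\{x,y\}$, the link $(a_z,a_z)$ dominates the trigger and the relay.
- A bridge outside $A_{xy}$ has an endpoint outside the triples $x$ and $y$. The diagonal link at that endpoint dominates it.
- A background link is dominated by the link of $A_{xy}$ in its row.

The matching $A_{xy}$ is also the unique maximum-weight matching of $\Lambda$. It contains all three raised links, so $\Lambda(A_{xy})=U(S)+5\Delta>\Lambda(S)$. Any other matching different from $S$ loses at least $4\kappa$ under $U$, and it either loses strictly more or misses a raised link.

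*Counting.* Write $N_x$ and $N_{xy}$ for the expected counts of the trigger of $x$ and of the bridge $(d_x,b_y)$. Since $4\kappa+\Delta\le5\kappa$, Lemma 1 gives
$$25\big[4\Delta^2(N_x+N_y)+25\kappa^2N_{xy}\big]\ge(1-o(1))\log t.$$
Sum over the $n^2$ pairs and use $n\Delta^2\le\kappa^2$. The total count $N$ of triggers and bridges then satisfies $625\kappa^2N\ge(n^2-o(1))\log t$. By (3), $R(t)\ge\kappa N$. Since $\kappa\le2\sqrt n\Delta$ and $n\ge M/12$,
$$\liminf\frac{R(t)}{\log t}\ge\frac{n^2}{625\kappa}\ge\frac{M^{3/2}}{52000\,\Delta}.\tag{4}$$

**The term $M\log K/\Delta$.** Put $\mu_{ii}=0.8+2i\Delta$ and $\mu_{i,M+j}=0.8+2(i-j)\Delta$ for $1\le j\le K-M$. An alternative raises one entry $\mu_{i,M+j}$ by $(2j+1)\Delta\le3j\Delta$. By parity, its gap is still at least $\Delta$.

In both matrices the users have distinct favorite channels. These form the stable matching and the unique maximum-weight matching. Lemma 1 gives $225j^2\Delta^2N_{i,M+j}(t)\ge(1-o(1))\log t$. Under $U$, no user can exceed its stable expected rate, and selecting channel $M+j$ costs a user at least $2j\Delta$. Therefore
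$$\liminf\frac{R(t)}{\log t}\ge\frac{2M}{225\Delta}\sum_{j=1}^{K-M}\frac1j\ge\frac{M\log(K-M+1)}{113\,\Delta}.\tag{5}$$

**The term $\alpha M/\Delta^2$.** Take $\lfloor M/2\rfloor$ disjoint pairs $(a,b)$, and put $\mu_{aa}=0.9$, $\mu_{ba}=0.9-\Delta$ and $\mu_{bb}=0.7$. Give each user $b$ the price $0.4$, and every other user the price $0.3$. All off-diagonal slacks exceed $0.1$, so $S$ is the unique maximum-weight matching.

Raising one entry $\mu_{ba}$ by $2\Delta$ keeps the gap at least $\Delta$ and makes $S$ unstable. Lemma 1 gives $100\Delta^2N_{ba}(t)\ge(\alpha-o(1))\log t$. By (3),
$$\liminf\frac{R(t)}{\log t}\ge\frac{\alpha\lfloor M/2\rfloor}{1000\,\Delta^2}\ge\frac{\alpha M}{3000\,\Delta^2}.\tag{6}$$

Finally, $K\le M(K-M+1)$ gives $\log K\le\sqrt M+\log(K-M+1)$. Hence the largest of the bounds (4)–(6) is at least $10^{-6}\Phi_\alpha(\Delta)$. This proves Theorem 1. ∎

**Proof of Remark 1.** For $0<\epsilon\le0.01$, take
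$$U=\begin{pmatrix}0.9&0.7-\epsilon\\0.9-\epsilon&0.7\end{pmatrix}.$$
Both row gaps are at least $0.19$, and every unstable slot loses at least $2\epsilon$. Raising $\mu_{21}$ by $3\epsilon$ makes the other matching stable and uniquely optimal. Lemma 1 yields $C^*(U)\ge2/(225\epsilon)$, which is unbounded as $\epsilon\to0$. ∎

### B. Proof of Theorem 2

**Lemma 2.** *The schedule $w(V)$ is well defined and is an $\alpha$-certificate for $V$. It satisfies $\sum_Aw_Ah(A)\le96\,\Phi_\alpha(\Delta(V))$.*

*Proof.* We use the notation of Section III-A. The assumption $\sigma(V)\le\Delta$ means that $g(A)\ge-\Delta$ for every matching $A$.

**The cost.** Part (a) contributes $4\sqrt M/\Delta$.

For part (b), fix $f\in S$ and consider the links $e$ in its row with $f(e)=f$. The $j$th smallest of their margins $\delta_e$ is at least $j\Delta$. The same holds in its column. Hence
$$\sum_{e\notin S}\delta_e^{-2}\le\frac{2M}{\Delta^2}\sum_{j\ge1}j^{-2}\le\frac{4M}{\Delta^2}.$$
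Any link can be inserted into $S$ by moving at most two users, so $c_e\le2$. Also $\gamma\le\sqrt K/(K-1)\le\sqrt2$. Thus $h(A_e)\le5$ always, and $h(A_e)\le3\gamma$ when $c_e\le\gamma$. Part (b) contributes at most $24M^{3/2}/\Delta+40\alpha M/\Delta^2$.

For part (c), let $e$ be remote, with rank $j$ in the row of user $i$. The matching $A_e$ leaves one of the $M$ best channels of user $i$ free. Moving the user there gains at least $(j-M)\Delta$, so
$$c_e\ge(j-M-1)\Delta\ge j\Delta/2\ge\gamma.$$
Hence $h(A_e)\le3c_e$, and part (c) contributes at most $\sum_{e\text{ remote}}48/c_e\le96M\log K/\Delta$.

For part (d), the objective (1) is finite somewhere. Because $h\ge\gamma$, it tends to $-\infty$ as $\|w'\|\to\infty$, so a maximizer exists. At the maximizer, the partial derivative in $w'_A$ is nonpositive:
$$\sum_{e\in A,\ e\text{ not remote}}\frac1{D'_e}\le\frac{\gamma h(A)}{12}\quad\text{for every }A.\tag{7}$$
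The derivative under rescaling of $w'$ vanishes. So $\frac\gamma{12}\sum_Aw'_Ah(A)$ equals the number of non-remote links, which is at most $M^2+M(2M+1)\le4M^2$. Part (d) contributes at most $48M^{3/2}/\Delta$. The four contributions sum to at most $96\Phi_\alpha(\Delta)$.

**Dismissal by stability.** Let $A=S(\Lambda)\ne S$, and put $\xi_e=\lambda_e-\nu_e$. Choose a link $e$ with the largest $\lambda_e$ in the symmetric difference $A\triangle S$. If $e$ were in $S$, the link of $A$ that dominates it under $\Lambda$ would be a larger element of $A\triangle S$. So $e\in A\setminus S$.

The adjacent link $f=f(e)$ lies in $S\setminus A$, and therefore $\lambda_f\le\lambda_e$. It follows that $\xi_e-\xi_f\ge\delta_e$, whence $\xi_e^2+\xi_f^2\ge\delta_e^2/2$. Parts (a) and (b) give $D_f\ge2/\delta_e^2$ and $D_e\ge2\alpha/\delta_e^2$, so $Q(\Lambda)\ge\alpha$. If $g(A)\le\gamma$, then $c_e\le\gamma$, and the same calculation gives $Q(\Lambda)\ge1$.

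**Dismissal by total rate.** It remains to treat the case $g(A)>\gamma$ and $\Lambda(A)>\Lambda(S)$.

The set $A\triangle S$ splits into alternating paths and cycles. Both matchings cover all users, so each path has exactly one end at a channel unused by $S$. Each component therefore contains at most one remote link. Switching $S$ along any collection of components gives a matching, and $g$ is additive over components.

A component containing a remote link $e$ contributes at least $c_e$ to $g(A)$. All components without remote links together contribute at least $-\Delta$. Thus the positive numbers $c_e$, over the remote links of $A$, sum to at most $g(A)+\Delta\le2g(A)$. Part (c) gives
$$\sum_{e\in A,\ e\text{ remote}}\frac1{D_e}\le\sum_{e\in A,\ e\text{ remote}}\frac{c_e^2}{16}\le\frac{g(A)^2}4.$$
By (7), the sum of $1/D_e$ over the other links of $A$ is at most $\gamma h(A)/12\le g(A)^2/4$. By part (a), the sum over $S$ is at most $M\Delta^2/2\le g(A)^2/2$. The inequality $\Lambda(A)>\Lambda(S)$ and Cauchy–Schwarz now give
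$$g(A)^2<\Big(\sum_{e\in A\triangle S}|\xi_e|\Big)^2\le Q(\Lambda)\sum_{e\in A\triangle S}\frac1{D_e}\le Q(\Lambda)\,g(A)^2.$$
Hence $Q(\Lambda)\ge1$. ∎

The next lemma allows other certificates in place of $w(V)$, as needed for Theorem 3.

**Lemma 3.** *Run DCSL with any rule that assigns an $\alpha$-certificate $w(V)$ to each $V$ with $\Delta(V)>0$ and $\sigma(V)\le\Delta(V)$. Suppose that $\sum_Aw_A(V)$ is bounded near every matrix with positive gap. Then the policy is $\alpha$-convergent on every network, and $u(t)=o(t)$. Moreover:*

1. *If $\sigma(U)>0$, then $\limsup R(t)/\log t\le0$.*
2. *If $\sigma(U)=0$, and $\beta\ge0$ bounds $\sum_Aw_A(V)g_V(A)$ for all $V$ near $U$, then $\limsup R(t)/\log t\le6\beta$.*

*Proof.* Write $S=S(U)$. Implied constants may depend on the network and on the rule. An epoch contains $O(\ell^2)$ probes and $O(\log\ell)$ exchange slots, so phases 1–3 take $O(\ell^4)$ slots. Finitely many epochs contribute $O(1)$ to $R$ and $u$, so we may assume that $\ell$ is large.

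**Effect of the channel memory.** There are $C<\infty$ and $\rho<1$ with the following property. Given the entire past, the joint channel state $s$ slots later is within $C\rho^s$ of the product stationary law in total variation.

The probes of a batch are fixed when the batch begins, and each is preceded by $\ell^2$ resting slots. Couple them one at a time. Given the past, the coins of a batch are then within total variation $O(\ell^2\rho^{\ell^2})\le e^{-2\ell}$ of independent Bernoulli$(\mu_e)$ variables.

From the start of an epoch or the end of an exchange, all actions are fixed until the next exchange or the end of the epoch. On any initial part of such a stretch, the expected earned rate differs from the expected sum of $U(B_\tau)$ by at most $MC/(1-\rho)$. An epoch has at most four stretches, and each exchange slot contributes at most $M$. So regret and expected loss differ by $O(\log\ell)$ per epoch.

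**Regret before exploitation.** Call epoch $j$ *good* if the exploration estimates of epochs $j-1$ and $j$, and the estimate $V'$ of epoch $j$ if it is formed, are within their respective values of $\eta$ of $U$. By Hoeffding's inequality, an epoch fails to be good with probability $O(e^{-\ell^{1/4}})$. This event contributes $o(1)$ to the expected loss of phases 1–3. In a good epoch, $S(V)=S$ and the resting matching is $S$ throughout, so resting slots have zero loss.

Suppose that $\sigma(U)=0$. In a good epoch, $\sigma(V)\le2M\eta$. The other two conditions for verification hold because $\eta\to0$ and the weights are bounded near $U$. So verification runs and succeeds. All losses are nonnegative and $g_U(A)\le g_V(A)+2M\eta$. Every initial part of phases 1–3 therefore loses at most
$$O(\sqrt\ell)+\sum_A\lceil\ell w_A\rceil\,g_U(A)\le\beta\ell+o(\ell).$$

Suppose instead that $\sigma(U)>0$. In a good epoch, $\sigma(V)\ge\sigma(U)-2M\eta>2M\eta$, so verification is skipped. Each of the first $\ell^3$ fallback slots gains at least $\sigma(U)/2$. This outweighs the $O(\ell^2)$ loss in the rest of the fallback. Every initial part of phases 1–3 loses at most $O(\sqrt\ell)$.

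**Regret in exploitation.** The fallback selects $S$ whenever $\|V''-U\|_\infty<\Delta(U)/2$. By Hoeffding's inequality, it errs with probability $O(e^{-2\ell})$.

Now condition on any history at which verification starts. Link $e$ receives at least $\ell D_e$ coins. To pass, its head frequency must deviate from $\mu_e$ toward $\nu_e$ by at least $|\mu_e-\nu_e|-2\eta$. We use the one-sided Hoeffding inequality, the bound $2(|x|-2\eta)_+^2\ge x^2-8\eta^2$, and $\sum_eD_e\le1/\eta$. They give
$$\Pr(\text{pass})\le\exp\Big(-2\ell\sum_eD_e(|\mu_e-\nu_e|-2\eta)_+^2\Big)+e^{-2\ell}\le e^{-\ell(Q(U)-8\eta)}+e^{-2\ell}.\tag{8}$$
If $S(V)$ has positive loss, then Definition 2 with $\Lambda=U$ gives $Q(U)\ge1$. The expected loss of any initial part of the exploitation phase is thus at most $M2^\ell\cdot O(e^{-\ell(1-8\eta)})=o(1)$.

If $t$ lies in epoch $j\ge2$, then $t\ge2^{\ell_j/2}$, and so $\sum_{i\le j}\ell_i\le4\log_2t\le6\log t$. Summing over epochs proves statements 1 and 2. A finite $\beta$ always exists because the weights are locally bounded, so the policy is consistent.

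**Unstable slots.** If $S(V)\ne S$, then $Q(U)\ge\alpha$. By (8) and the fallback bound, an epoch exploits an unstable matching with probability $O(2^{-\alpha\ell})$. Since $\min\{t,2^\ell\}2^{-\alpha\ell}\le t^{1-\alpha}$,
$$u(t)=O\big(\log^4t+t^{1-\alpha}\log\log t\big).$$
The probability of exploiting an unstable matching is also at most $O(e^{-\ell^{1/4}})$, because this requires a fallback error or an epoch that is not good. This gives $u(t)=o(t)$ even for $\alpha=0$. ∎

By Lemma 2 and $h\ge\gamma$, the schedule $w(V)$ has locally bounded total weight. Since $g\le h$ and $\Delta(\cdot)$ is continuous, Lemma 3 applies with $\beta=100\,\Phi_\alpha(\Delta(U))$. This proves Theorem 2. ∎

### C. Proof of Theorem 3

We reduce from 3-SAT. Let $\varphi$ be a formula with at least one clause, and add a new variable $z$.

**A matrix with ties.** We build a square matrix $W$ from blocks.

- Each variable, including $z$, has two channels, one for each of its literals. It also has a *strong* user with entry $0.6$ on both channels and a *weak* user with entry $0.4$ on both.
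- Each clause has four users $v_0,\dots,v_3$ and four channels $k_0,\dots,k_3$. All four users have entry $0.4$ on $k_0$. For $s=1,2,3$, the users $v_{s-1}$ and $v_s$ have entry $0.6$ on $k_s$.

Call these the *block links*. We also add *check links* with entry $0.5$. For $s=1,2,3$, they join $v_s$ to the channel of the $s$th literal of its clause and to the channel of $\neg z$. They join $v_0$ to the channels of all positive literals, including $z$. All remaining entries equal $0.1$.

Give the price $0.1$ to the weak users and to the channels $k_0$, and the price $0.3$ to all other users and channels. Block links have slack zero, and all other links have slack at least $0.1$. So the matchings made of block links, which we call *block matchings*, are exactly the maximum-weight matchings of $W$. Every other matching weighs at least $0.1$ less.

Declare a literal true if the strong user holds its channel. Call the user on $k_0$ the *witness* of its clause. The witness determines the rest of the clause block. Block matchings thus correspond bijectively to a truth assignment together with one witness per clause.

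Call a matching *weakly stable* if every link outside it is adjacent to one of its links with at least the same entry of $W$. For a block matching, only a check link can violate this condition. It does so exactly when its user is a witness and its literal is false.

Let $S$ be the block matching in which all variables are true and all witnesses are $v_0$. It is weakly stable. In a weakly stable block matching with $z$ true, every witness must be $v_0$, and so the matching is $S$. With $z$ false, weak stability holds exactly when each witness is some $v_s$, $s\ge1$, whose literal is true. Hence *a weakly stable block matching other than $S$ exists if and only if $\varphi$ is satisfiable.*

**Breaking the ties.** Let $M$ be the size of $W$, let $\epsilon=10^{-6}M^{-4-m}$, and put
$$\mu_{ik}=W_{ik}+\epsilon\,\mathbf 1\{(i,k)\in S\}+\epsilon\,\frac{iM+k}{4M^2}.$$
The last terms are distinct, lie in $(0,\epsilon/2]$, and have the same sum on every matching. Therefore $U$ has distinct entries, $S(U)=S$, and $S$ is the unique maximum-weight matching. The common denominator is polynomial in $M$. Every served set $B$ extends to a matching, so it loses at least $\epsilon|S\setminus B|$. Consequently
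$$R(t)\ge\epsilon\sum_{e\notin S}N_e(t).\tag{9}$$

**Satisfiable formulas.** Let $A\ne S$ be a weakly stable block matching. Obtain $\Lambda$ from $U$ by adding $2\epsilon$ on $A\setminus S$. Its entries are again distinct. Apart from the last term in $\mu_{ik}$, each link now carries a bonus over $W$. The bonus is $2\epsilon$ on $A\setminus S$, $\epsilon$ on $S$, and zero elsewhere.

Each link of $A$ has a bonus at least $\epsilon$ larger than that of every adjacent link. Hence $A$ is stable under $\Lambda$ and is its unique maximum-weight matching. Lemma 1 gives $100\epsilon^2\sum_{e\in A\setminus S}N_e(t)\ge(1-o(1))\log t$. With (9),
$$C^*(U)\ge\frac1{100\epsilon}=10^4M^{4+m}.$$

**Unsatisfiable formulas.** Let $\Lambda$ have positive gap and $\|\Lambda-W\|_\infty<1/(20M)$. Distinct values in $W$ differ by at least $0.1$, so $S(\Lambda)$ is weakly stable. It is therefore either $S$ or not a block matching. In the latter case its $W$-weight is at most $W(S)-0.1$, which gives $\Lambda(S(\Lambda))<\Lambda(S)$.

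Every $V$ close enough to $U$ has positive gap, $S(V)=S$ and $\|V-W\|_\infty\le1/(40M)$. For such $V$, any $\Lambda$ with $\Lambda(S(\Lambda))>\Lambda(S)$ differs from $V$ by at least $1/(40M)$ in some entry. So weight $1600M^2$ on each of the $M$ cyclic matchings is a $0$-certificate for $V$. It satisfies $\sum_Aw_Ag_V(A)\le1600M^4$.

Use this certificate near $U$, and the schedule of Section III-A with $\alpha=0$ elsewhere. By Lemma 3, the resulting policy is consistent on every network and has coefficient at most $9600M^4$ on $U$. Thus $C^*(U)\le10^4M^4$, which proves Theorem 3. ∎
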